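# A SHORT PROOF OF THE WAGNER–STONE EXISTENCE THEOREM ON CONSTRAINED OPTIMIZATION OF SEPARABLE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(q)=\int_X e(x,q(x))\,d\mu$ be extended real-valued and $C(q)=\int_X c(x,q(x))\,d\mu$ be vector-valued. Assume that $\mu$ is $\sigma$-finite, the data satisfy a Borel condition, $C$ is bounded, and the range of $(c(x,\cdot),e(x,\cdot))$ is upper closed for a.e. $x$. Wagner and Stone proved that $E$ then attains its maximum under any feasible closed convex constraint on $C$, provided that $\mu$ is nonatomic or $E$ is bounded above. They also proved that in the latter case the finite part of the range of $(C,E)$ is upper closed. We give a short proof under the same hypotheses. It turns on whether the pointwise supremum of the integrands of one maximizing sequence has a finite integral. If it does, we apply Schmeidler's Fatou lemma, which we prove by a single separation. If it does not, we splice the sequence into a feasible function of infinite value.

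## 1. Introduction

This paper concerns the existence of a function $q$ maximizing a separable functional $E$ when a separable cost vector $C(q)$ must lie in a closed convex set. The main result of Wagner and Stone [16], their Theorem 6.13, gives existence under Borel and upper closure conditions when $\mu$ is $\sigma$-finite, $C$ is bounded, and either $\mu$ is nonatomic or $E$ is bounded above. We prove all three parts of that theorem, with its hypotheses unchanged, as Theorem 4.4.

For $E$ bounded above, the proof in [16] establishes separate closure theorems for the atomic and nonatomic parts of $\mu$. It uses Olech's lemma on extreme points and a representation theorem for unbounded convex sets. For $E$ unbounded above, it also uses the necessity of a pointwise multiplier rule and an induction on the number of constraints. None of these steps occurs below.

We work instead with one maximizing sequence $(q_n)$ and the function $M=\sup_n e(\cdot,q_n(\cdot))$. If $\int M<\infty$, suitably chosen cluster points of the integrands yield a maximizer (Lemma 4.2). If $\int M=\infty$ and $\mu$ is nonatomic, pieces of the $q_n$ can be assembled into a function of infinite value whose cost is the feasible average $\sum 2^{-n}C(q_n)$ (Lemma 4.3). Since only countably many functions are involved, measurability is routine, and a selection theorem is applied just once.

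The first case rests on Schmeidler's Fatou lemma in several dimensions [14], whose connection with existence theorems is well known; see Balder [3]. That lemma contains much of the difficulty, so § 3 proves it in full. The closest earlier argument is Aumann's [2] for dominated sequences. Ours treats undominated sequences and atoms directly, with no preliminary reduction to the dominated case. For $E$ unbounded above we know of no earlier proof other than that in [16]. Remarks 3.2 and 4.5 give detailed credits.

Apart from standard measure theory, we quote only the convexity half of Lyapunov's theorem and a separating hyperplane theorem. Both are stated in § 2. No result of [16] is assumed.

## 2. Preliminaries

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $t^{\pm}=\max(\pm t,0)$. We write **cl**, **ri**, **ext** and **rng** for closure, relative interior, set of extreme points and range. A set $A\subset\mathbb R^k\times\mathbb R$ is *upper closed* if each $(w,a)\in\mathbf{cl}\,A$ admits $a'\ge a$ with $(w,a')\in A$. Its *upper boundary*, $\mathbf{upbdy}\,A$, consists of the $(w,a)\in\mathbf{cl}\,A$ such that no $(w,a')$ with $a'>a$ lies in $\mathbf{cl}\,A$.

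Throughout, $\mu$ is a $\sigma$-finite measure over $X$. As in [6] and [16], subsets of null sets are measurable and are ignored. Integrals are with respect to $\mu$, and are over $X$ unless otherwise indicated. A measurable function $f$ is *summable* if $\int|f|<\infty$.

We are given nonempty sets $Y(x)$ for $x\in X$, and functions $c:\Omega\to\mathbb R^k$ and $e:\Omega\to\mathbb R$ on
$$\Omega=\{(x,y):x\in X,\ y\in Y(x)\}.$$
Put $\pi(x,y)=x$ and $Z(x)=\{(c(x,y),e(x,y)):y\in Y(x)\}$. For a function $q$ with $q(x)\in Y(x)$, write
$$c^q(x)=c(x,q(x)),\qquad e^q(x)=e(x,q(x)).$$
Let $\Xi$ be the set of such $q$ for which $c^q$ and $e^q$ are measurable. Let $\Phi$ be the set of $q\in\Xi$ for which
$$C(q)=\int c^q\quad\text{and}\quad E(q)=\int e^q$$
exist, infinite components being allowed. The Borel hypothesis of [16] is the following.

*Condition* (α). The space $X$ is metric and $\mu$ is Borel regular; $\Omega$ is a Borel set in a complete separable metric space; $\pi$ is continuous; and $c$ and $e$ are Borel functions.

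Under this condition we use three standard facts [6, §§ 2.2.10, 2.2.12, 2.3.6]. Every nonempty Borel subset of $\Omega$ is a continuous image of the space $\mathscr N$ of sequences of positive integers. Continuous images of $\mathscr N$ in $X$ are measurable. Every measurable real function on $X$ agrees a.e. with a Borel function.

**THEOREM 2.1** (Lyapunov; see [9] for a short proof). *If $h:X\to\mathbb R^d$ is summable and vanishes on the atoms of $\mu$, and $0\le t\le1$, then $\int_S h=t\int h$ for some measurable $S$.*

By repeated application, $X$ can be partitioned into any finite number of sets over which $h$ has equal integrals.

Call a family of functions *closed under switching* if, together with $f$ and $f'$, it contains the function equal to $f$ on $S$ and $f'$ off $S$, for every measurable $S$. Taking $h=f-f'$ gives:

**(2.1)** *If a family of summable $\mathbb R^d$-valued functions is closed under switching and its members agree on the atoms, then their integrals form a convex set.*

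**THEOREM 2.2** (separation [12, Theorem 20.2]). *Let $R,K\subset\mathbb R^d$ be nonempty and convex, with $K$ polyhedral and $K\cap\mathbf{ri}\,R=\varnothing$. Then $K$ and $R$ are separated by a hyperplane which does not contain $R$.*

We use this with $K=\{b\}$ and with $K=\{z:z\le b\}$. In either case it gives $\eta$ such that
$$\eta\cdot r\ge\eta\cdot b\ \text{ for all } r\in R,\quad\text{with strict inequality for some } r\in R. \tag{2.2}$$
In the second case $\eta\ge0$, because $\eta\cdot z$ is bounded above on $K$.

**THEOREM 2.3** (von Neumann [15]). *Suppose Condition* (α) *holds, $B\subset\Omega$ is a Borel set, and $\pi(B)$ contains a.e. $x$. Then some $q\in\Xi$ satisfies $(x,q(x))\in B$ a.e.*

*Proof.* We recall the usual argument. We may assume $B\ne\varnothing$. Let $\gamma$ map $\mathscr N$ continuously onto $B$. For $x\in\pi(B)$, let $\sigma(x)$ be the lexicographically least point of the closed set $(\pi\circ\gamma)^{-1}(x)$.

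For a finite string $s$, let $A_s$ be the image under $\pi\circ\gamma$ of the sequences beginning with $s$; this set is measurable. Now $\sigma(x)$ begins with $s$ exactly when $x\in A_s$ and $x\notin A_{s'}$ for every earlier string $s'$ of the same length. Hence $\sigma$ is measurable, and $(x,q(x))=\gamma(\sigma(x))$ defines the required $q$. ∎

## 3. Fatou's lemma in several dimensions

No topology on $X$ is needed in this section.

**THEOREM 3.1** (Schmeidler). *Let $f^1,f^2,\ldots:X\to\mathbb R^d$ be nonnegative and summable, with $\int f^n\to b\in\mathbb R^d$. Then there is a summable $f$ such that $\int f\le b$ and $f(x)$ is a cluster point of $(f^n(x))$ for a.e. $x$.*

*Proof.* We are free to pass to subsequences. There are only countably many atoms, and on each of them the $f^n$ form a bounded sequence of constants. By diagonal selection, assume that $(f^n)$ converges on every atom.

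To each subsequence attach the linear space of those $\eta\in\mathbb R^d$ for which $\eta\cdot f^n$ converges along it both in $L^1$ and a.e. Pass to a subsequence for which this space has the largest dimension. Every further subsequence then has the same space. Since $L^1$ convergence implies a.e. convergence along a subsequence, we obtain:

**(3.1)** *If $\eta\cdot f^n$ converges in $L^1$, then it converges a.e.*

Let $\mathscr G$ be the family of summable $f$ such that $f(x)$ is a cluster point of $(f^n(x))$ a.e. By (2.1), the set $R=\{\int f:f\in\mathscr G\}$ is convex. We claim:

**(3.2)** *If all components of $\theta$ are positive, then $\liminf_n\theta\cdot f^n=\theta\cdot f$ for some $f\in\mathscr G$.*

Indeed, $u=\liminf_n\theta\cdot f^n$ is summable by the scalar Fatou lemma. Put $n_0=0$, and let $n_j(x)$ be the least $n>n_{j-1}(x)$ with $|\theta\cdot f^n(x)-u(x)|<1/j$. The functions $f^{n_j(x)}(x)$ are measurable. They form a bounded sequence at a.e. $x$, since $f^n\ge0$ and $\theta$ has positive components. Thin this sequence in the same way $d$ more times, making each component in turn converge to its lower limit. The resulting limit $f$ is measurable and nonnegative, and $\theta\cdot f=u$. Thus $f\in\mathscr G$, which proves (3.2) and shows that $R\ne\varnothing$.

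Suppose the theorem fails. Then $R$ misses $\{z:z\le b\}$, so (2.2) holds for some $\eta\ge0$. Given $\varepsilon>0$, put
$$\theta=\eta+\varepsilon\mathbf 1,\qquad u=\liminf_n\theta\cdot f^n.$$
With $f$ as in (3.2), we have $\int u\ge\eta\cdot\int f\ge\eta\cdot b$. The identity $|t|=t+2(-t)^+$ gives
$$|\eta\cdot f^n-u|\ \le\ (\eta\cdot f^n-u)+2(u-\theta\cdot f^n)^++2\varepsilon\,\mathbf 1\cdot f^n .$$
The integral of the first term on the right tends to $\eta\cdot b-\int u\le0$. The second term tends to $0$ a.e. and is at most $2u$, so its integral tends to $0$. Therefore
$$\limsup_n\int|\eta\cdot f^n-u|\le2\varepsilon\,\mathbf 1\cdot b,
\qquad\text{whence}\qquad
\limsup_{m,n\to\infty}\int|\eta\cdot f^m-\eta\cdot f^n|\le4\varepsilon\,\mathbf 1\cdot b .$$

As $\varepsilon$ is arbitrary, $\eta\cdot f^n$ converges in $L^1$ to some $v$, and $\int v=\eta\cdot b$. By (3.1) it also converges to $v$ a.e. Hence $\eta\cdot f=v$ for every $f\in\mathscr G$, and so $\eta\cdot r=\eta\cdot b$ for every $r\in R$. This contradicts (2.2). ∎

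*Remark* 3.2. Other proofs of Schmeidler's lemma [14] use finitely additive measures (Hildenbrand and Mertens [7]) or Young measures (Balder [3]). Balder [4] and Page [11] deduce it from Artstein's version for uniformly integrable sequences [1], by first splitting off the part of the sequence that is not uniformly integrable. Olech [10] compares several versions.

The plan of separating $b$ from the integrals of cluster points, and then extracting convergence from equality in Fatou's inequality, is Aumann's [2]. He applies it to dominated sequences and proceeds by induction on the dimension. Rustichini and Yannelis [13] derive a Fatou lemma from his result. In the proof above, the choice of subsequence replaces the induction and disposes of the atoms, while the perturbation $\eta+\varepsilon\mathbf 1$ and polyhedral separation remove the need for domination. The measurable thinning in (3.2) is a known device; see Kabanov and Stricker [8]. For a scalar Fatou argument with an auxiliary $L^1$-bounded sequence, compare [5, Lemma 2].

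## 4. Existence and upper closure

Throughout this section we assume that Condition (α) holds, $\mathbf{rng}\,C$ is bounded, and $Z(x)$ is upper closed for a.e. $x$.

In the three lemmas, $q_1,q_2,\ldots\in\Phi$ is a sequence with each $E(q_n)$ finite, and
$$c^n=c^{q_n},\qquad e^n=e^{q_n},\qquad M=\sup_n e^n .$$
Since $M\ge e^1$, either $M$ is summable or $\int M=\infty$. A *splice* is a function $q(x)=q_{n(x)}(x)$ with $n(\cdot)$ measurable. Every splice belongs to $\Xi$.

**LEMMA 4.1.** *The function $\sup_n|c^n|$ is summable. If $\mathbf{rng}\,E$ is bounded above, then $M$ is summable.*

*Proof.* We have $\max(e^1,\dots,e^n)=e^q$ for a splice $q$ of $q_1,\dots,q_n$, and such a finite splice lies in $\Phi$. Monotone convergence gives $\int M\le\sup\mathbf{rng}\,E$. The same argument applies to each component of $c$ and of $-c$. ∎

**LEMMA 4.2.** *If $M$ is summable and $(C(q_n),E(q_n))\to(w,a)\in\mathbb R^{k+1}$, then some $q\in\Phi$ has $C(q)=w$ and $E(q)\ge a$.*

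*Proof.* The function $g=|M|+\sup_n|c^n|$ is summable. Apply Theorem 3.1 to the nonnegative functions
$$f^n=(g\mathbf 1+c^n,\ g\mathbf 1-c^n,\ g-e^n).$$
The function obtained has the form $(g\mathbf 1+\varphi,\ g\mathbf 1-\varphi,\ g-\psi)$, where $\varphi$ and $\psi$ are summable and $(\varphi(x),\psi(x))\in\mathbf{cl}\,Z(x)$ a.e. The inequality for its integral says that $\int\varphi=w$ and $\int\psi\ge a$.

We may take $\varphi$ and $\psi$ to be Borel functions. Then
$$B=\{(x,y)\in\Omega:\ c(x,y)=\varphi(x),\ e(x,y)\ge\psi(x)\}$$
is a Borel set, and $\pi(B)$ contains a.e. $x$ because $Z(x)$ is upper closed. Theorem 2.3 gives $q\in\Xi$ with $c^q=\varphi$ and $e^q\ge\psi$. This $q$ lies in $\Phi$ and has the required properties. ∎

**LEMMA 4.3.** *If $\mu$ is nonatomic and $\int M=\infty$, then some $q\in\Phi$ has $C(q)=\sum_{n\ge1}2^{-n}C(q_n)$ and $E(q)=\infty$.*

*Proof.* Denote the sum by $w$. Let $P$ be the set of splices $q$ for which $(e^q)^-$ is summable. It contains every $q_n$ and is closed under switching. By Lemma 4.1, $P\subset\Phi$, and by (2.1), $R=C(P)$ is convex.

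First, $w\in\mathbf{ri}\,R$. Otherwise (2.2) holds with $b=w$ and some $\eta$. Since $w$ is an average of the $C(q_n)$ with positive weights, $\eta\cdot C(q_n)=\eta\cdot w$ for every $n$. If $\eta\cdot c^m<\eta\cdot c^n$ on a set of positive measure, then switching from $q_n$ to $q_m$ on that set gives $r\in R$ with $\eta\cdot r<\eta\cdot w$, which is impossible. So the functions $\eta\cdot c^n$ all agree a.e. But then $\eta\cdot C(q)=\eta\cdot w$ for every $q\in P$, contrary to (2.2).

Next, some $p\in P$ has $E(p)=\infty$. Take a summable $h>0$, and put $t=M-h$ where $M$ is finite. If $\{M=\infty\}$ has positive measure, partition it into sets $A_1,A_2,\ldots$ of finite positive measure, and put $t=1/\mu(A_i)$ on $A_i$. In either case $t<M$, $t^-$ is summable, and $\int t=\infty$. Let $p(x)=q_n(x)$ for the least $n$ with $e^n(x)>t(x)$.

Finally, since $w\in\mathbf{ri}\,R$, for a large integer $j$ there is $p'\in P$ with
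$$w=C(p')+\frac1j\,[C(p)-C(p')].$$
By Theorem 2.1, partition $X$ into $j$ sets over which $c^p-c^{p'}$ has equal integrals. Over one of these sets, say $S$, the integral of $e^p$ is $\infty$. Let $q=p$ on $S$ and $q=p'$ off $S$. Then $C(q)=w$ and $E(q)=\infty$. ∎

**THEOREM 4.4** (Wagner and Stone [16, Theorem 6.13]). *Let Condition* (α) *hold, let $\mu$ be $\sigma$-finite and $\mathbf{rng}\,C$ bounded, and let $Z(x)$ be upper closed for a.e. $x$. Put $\Gamma=\mathbb R^{k+1}\cap\mathbf{rng}\,(C,E)$.*

(i) *If $\mathbf{rng}\,E$ is bounded above, then $\mathbf{upbdy}\,\Gamma\subset\Gamma$; in particular, $\mathbf{ext}\,\mathbf{upbdy}\,\Gamma\subset\Gamma$.*

(ii) *If $\mathbf{rng}\,E$ is bounded above, then $\Gamma$ is upper closed.*

(iii) *Let $N\subset\mathbb R^k$ be a closed convex set meeting $\mathbf{rng}\,C$. If $\mu$ is nonatomic or $\mathbf{rng}\,E$ is bounded above, then some $p^*\in\Phi$ satisfies $C(p^*)\in N$ and $E(p^*)=\max\{E(p):C(p)\in N\}$.*

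*Proof.* For (ii), let $(w,a)\in\mathbf{cl}\,\Gamma$. Lemmas 4.1 and 4.2 give $q\in\Phi$ with $C(q)=w$ and $E(q)\ge a$, and $E(q)<\infty$ by hypothesis. This proves (ii). If moreover $(w,a)\in\mathbf{upbdy}\,\Gamma$, then necessarily $E(q)=a$, which proves (i).

For (iii), suppose that $a=\sup\{E(p):C(p)\in N\}$ is not attained. Then $a>-\infty$, and there are $q_n\in\Phi$ with $C(q_n)\in N$, $E(q_n)$ finite, and $E(q_n)\to a$. Since $\mathbf{rng}\,C$ is bounded and $N$ is closed, we may assume that $C(q_n)\to w\in N$.

If $M$ is summable, then $a\le\int M<\infty$, and Lemma 4.2 shows that $a$ is attained.

If $\int M=\infty$, then by Lemma 4.1 $\mathbf{rng}\,E$ is not bounded above, so $\mu$ is nonatomic. Lemma 4.3 gives $q$ with $E(q)=\infty$ and $C(q)=\sum2^{-n}C(q_n)$. This point lies in $N$, because $N$ is closed and convex. Again $a$ is attained, so both cases are contradictory. ∎

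*Remark* 4.5. In [16], part (i) is stated for extreme points and nonatomic $\mu$, and serves as a step toward (ii). Here it is a consequence of (ii).

The last two paragraphs of the proof of Lemma 4.3 adapt the constructions in Lemma 6.12 and Theorem 6.10 of [16]. The simplification comes from restricting attention to splices and aiming at the cost $\sum2^{-n}C(q_n)$, which is automatically a relative interior point of $C(P)$. The boundary case, for which [16] needs the multiplier rule and the induction on $k$, therefore never arises.

*Remark* 4.6. Convexity of $N$ was used only when $\int M=\infty$. The following example shows that it cannot be omitted there.

Let $\mu$ be Lebesgue measure on $X=[0,1]$, let $Y(x)=\{0,1,\tfrac12,\tfrac13,\ldots\}$, and let $c(x,y)=(y,y^2)$. Put $e(x,1/n)=n-1$ for $0<x<1/n$, and $e=0$ elsewhere on $\Omega$. Then Condition (α) holds, $\mathbf{rng}\,C$ is bounded, and each $Z(x)$ is compact. Take $N=\{(t,t^2):0\le t\le1\}$. The constraint $C(q)\in N$ says that $q$ has variance zero, that is, $q$ is constant a.e. The feasible values of $E$ are thus the numbers $1-1/n$, and there is no maximum.
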